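# A Multiplier-Free Proof of Asymptotic Normality for Entropy Balancing in Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Ma and Yu (2024), the asymptotic normality of their entropy balancing and empirical likelihood estimators for sharp and fuzzy regression discontinuity designs. Both estimators are covered, with the stated bias and variance, under the original conditions. These include a fixed number of balanced covariates, smoothness on each side of the cutoff, bounded conditional fourth moments, and a bandwidth with $nh\to\infty$ and $nh^{2p+3}=O(1)$. The proof rests on a deterministic inequality: whenever the least squares balancing weights are positive, the entropy balancing weights exist, and the two weighted sums differ by at most an explicit multiple of the largest regression residual. The inequality follows from one first-order condition and the fact that $q+1/q\ge2$ for $q>0$. No Lagrange multiplier is introduced, and the weights are never expanded.

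## 1 Introduction

A regression discontinuity (RD) design identifies a treatment effect by comparing units whose scores fall on opposite sides of a cutoff (Hahn, Todd and van der Klaauw, 2001). Only observations near the cutoff are informative, so it is common to seek extra precision from pre-treatment covariates. Calonico, Cattaneo, Farrell and Titiunik (2019, CCFT hereafter) add the covariates to a local polynomial (LP) regression. Ma and Yu (2024, MY hereafter) instead reweight the sample until the estimated jump in the covariates is zero, choosing the weights closest to uniform in Kullback–Leibler divergence. This yields an entropy balancing (EB) estimator and a minimum contrast empirical likelihood (MC-EL) estimator. Theorem 1 of MY shows that both are asymptotically normal with the variance of CCFT's estimator.

This paper proves that theorem, restated below as Theorem 1, under MY's identification, smoothness, moment and bandwidth conditions. The difficulty is that the weights have no closed form. The usual response is to express them through a Lagrange multiplier, show that the multiplier exists and is small, and linearize it.

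Lemma 1 replaces all of those steps by a sign argument. On vectors orthogonal to the constraints, the change in a sum caused by reweighting is a *monotone* linear functional. The least squares weights form one such vector, and the value of the functional there is known exactly. If they are positive, monotonicity bounds the functional at every other such vector.

What remains is a calculation for kernel sums that do not involve the balancing weights. Lemma 2 does this for both estimators at once, using only independent sums. Lyapunov's central limit theorem is the one limit theorem we import. MY's other theorems are not treated here.

**Related literature.** The asymptotic equivalence of reweighting and regression adjustment is a classical idea; see Haberman (1984), Deville and Särndal (1992), Qin and Lawless (1994) and Wang and Peng (2023). The multiplier argument is due to Owen (1990; 2001, Chapter 11). The closest predecessor of Lemma 1 known to us is Lemma 5.2 of Peng and Schick (2013), which turns that argument into deterministic inequalities. In the RD setting, Ma, Sasaki and Yu (2026) establish equivalence with CCFT for a related class of estimators in the sharp design, again by linearizing the multiplier (see their Remark 4). We did not have access to the online supplements of that paper or of MY. Our comparison therefore relies on their main texts and on the argument as written out by Peng and Schick.

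We borrow three devices. The least squares weights are the linear calibration weights of Deville and Särndal. Replacing a normalization constraint by a linear term in the objective goes back to Silverman (1982). Polynomial reproduction and equivalent kernels are standard in LP theory (Fan and Gijbels, 1996). The contribution is the monotonicity argument and the resulting inequality (6), which we have not seen elsewhere.

**Organization.** Section 2 sets up the model. Section 3 defines the estimators and states the inequality. Section 4 states the theorem, and Section 5 concludes. The appendices contain the proofs.

**Notation.** Sums and maxima over $i$ run from $1$ to $n$. We write $\mathbb 1(\cdot)$ for an indicator, $\|\cdot\|$ for the Euclidean norm and $\mathrm e_1$ for the first unit vector of $\mathbb R^{p+1}$. A vector is positive if all its coordinates are.

## 2 Regression discontinuity designs

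The data are i.i.d. copies $(Y_i,D_i,X_i,Z_i)$ of an outcome $Y$, a binary treatment $D$, a score $X$ and covariates $Z\in\mathbb R^{d_z}$. The cutoff $0$ is interior to the support of $X$. The density $f_X$ is continuous there, with $\varphi:=f_X(0)>0$. Write $\varphi^{(k)}:=f_X^{(k)}(0)$.

We keep MY's notation for conditional moments. For a random element $V$, let
$$g_V(x):=\mathrm E[V\mid X=x],\qquad m_V:=g_Vf_X.$$
For $\mathrm s\in\{-,+\}$, let $\mu^{(k)}_{V,\mathrm s}$ and $\psi^{(k)}_{V,\mathrm s}$ be the limits at $0$ of $g_V^{(k)}$ and $m_V^{(k)}$ from side $\mathrm s$. The superscript is dropped when $k=0$. Put
$$\mu_{V,\pm}:=\mu_{V,+}+\mu_{V,-},\qquad \mu_{V,\dagger}:=\mu_{V,+}-\mu_{V,-},\qquad \psi_{V,\dagger}:=\varphi\mu_{V,\dagger}.$$
If $\mu_{V,\dagger}=0$, the common limit is $\mu_V$. The symbols $\mathrm{Var}_{\mid0^\pm}$ and $\mathrm{Cov}_{\mid0^\pm}$ denote the sum of the two one-sided limits of the conditional variance and covariance.

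Let $B:=(Y,Z^\top)^\top$, with potential values $B(0),B(1)$, so that $B=B(D)$. The treatment equals $D(1)$ when $X\ge0$ and $D(0)$ otherwise. Define
$$g_{dd'}(x):=\Pr[D(1)=d,D(0)=d'\mid X=x],$$
$$g_{V\mid dd'}(x):=\mathrm E[V\mid D(1)=d,D(0)=d',X=x].$$
The target is the average effect on compliers at the cutoff, $\vartheta:=g_{Y(1)\mid10}(0)-g_{Y(0)\mid10}(0)$.

**Assumption 1.** (a) Each $g_{dd'}$ is continuous at $0$, and $g_{01}(0)=0<g_{10}(0)$. (b) The functions $g_{B(1)\mid11}$, $g_{B(0)\mid00}$, $g_{B(1)\mid10}$ and $g_{B(0)\mid10}$ are continuous at $0$. (c) $g_{Z(1)\mid10}(0)=g_{Z(0)\mid10}(0)$.

This is MY's Assumption 1 with its parts regrouped. When $g_{\|B\|^2}$ is bounded near $0$, as it will be below, the assumption gives
$$\mu_{D,\dagger}>0,\qquad \mu_{Y,\dagger}=\vartheta\mu_{D,\dagger},\qquad \mu_{Z,\dagger}=0.\tag{1}$$
To see this, split $g_B$ over the four values of $(D(1),D(0))$. Type $01$ contributes at most $(g_{01}g_{\|B\|^2})^{1/2}\to0$ in norm. Types $11$ and $00$ contribute terms continuous at $0$. Hence $\mu_{B,\dagger}=g_{10}(0)\{g_{B(1)\mid10}(0)-g_{B(0)\mid10}(0)\}$, and in the same way $\mu_{D,\dagger}=g_{10}(0)$.

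## 3 Entropy balancing

### 3.1 The two estimators

Fix an LP order $p\ge1$, a kernel $K$ and a bandwidth $h=h_n$. It is convenient to stack the two sides of the cutoff. With $r_p(t):=(1,t,\dots,t^p)^\top$, let
$$R(t):=\begin{pmatrix}\mathbb 1(t>0)\,r_p(t)\\ \mathbb 1(t<0)\,r_p(t)\end{pmatrix},\qquad G(t):=R(t)K(t),\qquad \iota:=\begin{pmatrix}\mathrm e_1\\-\mathrm e_1\end{pmatrix},$$
$$\widehat\Pi:=\frac1{nh}\sum_iG(X_i/h)R^\top(X_i/h),\qquad \Pi:=\int G(t)R^\top(t)\,\mathrm dt.$$
MY's two sets of kernel weights are then
$$\widehat W_{p,i}:=\iota^\top\widehat\Pi^{-1}G(X_i/h),\qquad W_{p,i}:=\mathcal K(X_i/h),\quad\text{where }\mathcal K:=\iota^\top\Pi^{-1}G.$$
In their notation, $\mathcal K$ equals $\mathcal K_{p;+}$ to the right of $0$ and $-\mathcal K_{p;-}$ to the left.

Call $P$ a *two-sided polynomial* if it is a polynomial of degree at most $p$ on each side of $0$. For $t\neq0$ we can write $P(ht)=R^\top(t)b$, where $\iota^\top b$ is the jump of $P$ at $0$. The definitions therefore give
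$$\frac1{nh}\sum_i\widehat W_{p,i}P(X_i)=P(0+)-P(0-)=\int\mathcal K(t)P(ht)\,\mathrm dt.\tag{2}$$

For vectors $u_1,\dots,u_n$, consider the balancing problem
$$\min_{w_1,\dots,w_n>0}\ -\frac1n\sum_i\log(nw_i)\quad\text{subject to}\quad\sum_iw_iu_i=0,\quad\sum_iw_i=1.\tag{3}$$
Let $\bar Z_i:=(1,Z_i^\top)^\top$. Denote the solution by $w^{\mathsf{eb}}$ when $u_i=\widehat W_{p,i}\bar Z_i$, and by $w^{\mathsf{mc}}$ when $u_i=W_{p,i}\bar Z_i$. The estimators are
$$\widehat\vartheta_p^{\mathsf{eb}}:=\frac{\sum_iw_i^{\mathsf{eb}}\widehat W_{p,i}Y_i}{\sum_iw_i^{\mathsf{eb}}\widehat W_{p,i}D_i},\qquad \widehat\vartheta_p^{\mathsf{mc}}:=\frac{\sum_iw_i^{\mathsf{mc}}W_{p,i}Y_i}{\sum_iw_i^{\mathsf{mc}}W_{p,i}D_i}.\tag{4}$$

MY introduce $\widehat\vartheta_p^{\mathsf{mc}}$ as the $\theta$ that minimizes the value of (3) under the further constraint $\sum_iw_iW_{p,i}(Y_i-\theta D_i)=0$, and they note that this leads to (4). Indeed, the objective is strictly convex with compact sublevel sets on the simplex. The further constraint thus raises the minimum unless $w^{\mathsf{mc}}$ already satisfies it. So the ratio in (4) is the unique minimizing $\theta$ whenever it is defined.

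### 3.2 Connection to least squares

Let $u_1,\dots,u_n\in\mathbb R^k$ be arbitrary. Put $U:=\sum_iu_i$ and $S:=\sum_iu_iu_i^\top$, and suppose that $S$ is invertible. The residuals from regressing the constant $1$, and any real numbers $v_i$, on $u_i$ are
$$\pi_i:=1-u_i^\top S^{-1}U,\qquad \tilde v_i:=v_i-u_i^\top S^{-1}\sum_ju_jv_j.\tag{5}$$
We call the $\pi_i$ the least squares weights. They satisfy $\sum_i\pi_iu_i=0$ and $\sum_i\pi_iv_i=\sum_i\tilde v_i$.

**Lemma 1.** *Suppose that $S$ is invertible and $\pi_i>0$ for all $i$. Then (3) has a unique solution $w$, and for every $v\in\mathbb R^n$,*
$$\Big|\,n\sum_iw_iv_i-\sum_i\tilde v_i\,\Big|\ \le\ U^\top S^{-1}U\cdot\max_i\frac{|\tilde v_i|}{\pi_i}.\tag{6}$$

**Remark 1.** Everything in (6) other than $w$ comes from a linear regression. The constant cannot be improved, since equality holds when all $v_i=1$.

**Remark 2.** The multiplier argument reaches the asymptotic form of (6) in five steps:

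1. Show that the origin is interior to the convex hull of the $u_i$, so that a multiplier exists.
2. Bound the multiplier.
3. Deduce that the $nw_i$ are uniformly close to one.
4. Linearize the multiplier and bound the remainder.
5. Expand the weighted sum and bound a second remainder.

Section 5 of Peng and Schick (2013) gives the required estimates when the smallest eigenvalue of $S$ exceeds $5\|U\|\max_i\|u_i\|$. Appendix A needs none of these estimates. Its hypothesis is also weaker: their condition implies $\pi_i>0$ even with $5$ replaced by $1$.

## 4 Asymptotic normality of the balancing estimators

Let $\bar B:=(Y,D,Z^\top)^\top$ and $M:=Y-\vartheta D$, and let $\mathbb B$ be an interval around $0$. A smoothness condition on $\mathbb B\setminus\{0\}$ applies to each side separately.

**Assumption 2.** (a) On $\mathbb B\setminus\{0\}$, $g_{\bar B}$ has $p+1$ derivatives, the last of which is Hölder continuous. (b) On $\mathbb B\setminus\{0\}$, $g_{\bar B\bar B^\top}$ is uniformly continuous. (c) On $\mathbb B$, $f_X$ has $p+1$ derivatives, the last of which is Hölder continuous. (d) Both one-sided limits at $0$ of $\mathrm{Var}[(M,Z^\top)^\top\mid X=x]$ are positive definite.

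**Assumption 3.** The kernel $K$ is an even, continuous probability density that vanishes outside $[-1,1]$.

These are MY's Assumptions 2 and 3(a). Their Assumption 3(b), on differentiability of the equivalent kernel, is not needed. Under Assumption 3, $\Pi$ is positive definite and $\mathcal K$ is odd. Define
$$\omega_p^{0,2}:=\int_0^1\mathcal K^2(t)\,\mathrm dt,\qquad\omega_{p;+}^{p+1,1}:=\int_0^1t^{p+1}\mathcal K(t)\,\mathrm dt,\qquad\omega_{p;-}^{p+1,1}:=-\int_{-1}^0t^{p+1}\mathcal K(t)\,\mathrm dt,$$
$$\gamma_M:=(\mathrm{Var}_{\mid0^\pm}[Z])^{-1}\mathrm{Cov}_{\mid0^\pm}[Z,M],\qquad\epsilon:=M-Z^\top\gamma_M,\qquad\sigma^2:=\mathrm{Var}_{\mid0^\pm}[\epsilon].$$
We have $\mu_{\epsilon,\dagger}=0$ by (1), and $\sigma^2>0$ by Assumption 2(d).

**Theorem 1** (MY, Theorem 1). *Let Assumptions 1–3 hold, and let $g_{\|B\|^4}$ be bounded on $\mathbb B\setminus\{0\}$. If $nh\to\infty$ and $nh^{2p+3}=O(1)$, then both estimators in (4) are defined with probability approaching one. For $\mathsf j\in\{\mathsf{eb},\mathsf{mc}\}$,*
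$$\sqrt{nh}\,\big(\widehat\vartheta_p^{\,\mathsf j}-\vartheta-\mathscr B_p^{\,\mathsf j}h^{p+1}\big)\to_d\mathrm N(0,\mathscr V_p),\qquad\mathscr V_p:=\frac{\omega_p^{0,2}\sigma^2}{\varphi\mu_{D,\dagger}^2},$$
*where*
$$\mathscr B_p^{\mathsf{eb}}:=\frac{\mu_{\epsilon,+}^{(p+1)}\omega_{p;+}^{p+1,1}-\mu_{\epsilon,-}^{(p+1)}\omega_{p;-}^{p+1,1}}{\mu_{D,\dagger}\,(p+1)!},$$
$$\mathscr B_p^{\mathsf{mc}}:=\frac{\big(\psi_{\epsilon,+}^{(p+1)}-\mu_\epsilon\varphi^{(p+1)}\big)\omega_{p;+}^{p+1,1}-\big(\psi_{\epsilon,-}^{(p+1)}-\mu_\epsilon\varphi^{(p+1)}\big)\omega_{p;-}^{p+1,1}}{\psi_{D,\dagger}\,(p+1)!}.$$

**Remark 3.** The efficiency gain discussed by MY follows from
$$\sigma^2=\mathrm{Var}_{\mid0^\pm}[M]-\gamma_M^\top\mathrm{Var}_{\mid0^\pm}[Z]\,\gamma_M.$$
The LP estimator without covariates has $\mathrm{Var}_{\mid0^\pm}[M]$ in place of $\sigma^2$, so balancing lowers the asymptotic variance exactly when $\gamma_M\ne0$.

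## 5 Conclusion and further discussion

MY's normality theorem requires no approximation of the individual balancing weights. Their positivity and their first-order condition suffice to compare the reweighted sum with a regression-adjusted one. The comparison is deterministic, and its constant does not depend on the number of constraints. It may therefore be useful for balancing over growing sieve spaces, a question we do not pursue.

## Appendix A  Proof of Lemma 1

Let $\mathcal S:=\{x\in\mathbb R^n:\sum_ix_iu_i=0\}$. This linear space contains the residual vectors $\pi$ and $\tilde v$.

The function $\sum_i(\log x_i-x_i)$ is strictly concave on $(0,\infty)^n$ and has compact superlevel sets. The set $\mathcal S\cap(0,\infty)^n$ contains $\pi$, so the function has a unique maximizer $q$ on it. Differentiating at $q$ in the direction $x$ gives
$$\sum_i\Big(\frac1{q_i}-1\Big)x_i=0\qquad\text{for all }x\in\mathcal S.\tag{7}$$
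The choice $x=q$ shows that $\sum_iq_i=n$. Hence $w:=q/n$ is the unique solution of (3).

Put $\Delta(x):=\sum_i(q_i-1)x_i$. Adding (7), we get
$$\Delta(x)=\sum_i\Big(q_i+\frac1{q_i}-2\Big)x_i\qquad\text{for all }x\in\mathcal S.$$
The coefficients on the right are nonnegative. Therefore
$$|\Delta(\tilde v)|\le\Delta(\pi)\cdot\max_i\frac{|\tilde v_i|}{\pi_i}.$$
Since $\sum_iq_iu_i=0$, the definitions in (5) give
$$\Delta(\tilde v)=\sum_iq_iv_i-\sum_i\tilde v_i,\qquad\Delta(\pi)=n-\sum_i\pi_i=U^\top S^{-1}U.$$
This proves (6). ∎

## Appendix B  Kernel sums

Let $A$ and $A'$ be real affine functions of $\bar B$. We treat the two estimators together by setting
$$\begin{aligned}a_i&:=\frac{\widehat W_{p,i}}{\sqrt{nh}},&\beta_{A,\mathrm s}&:=\mu_{A,\mathrm s}^{(p+1)}&&\text{in case }\mathsf{eb},\\ a_i&:=\frac{W_{p,i}}{\varphi\sqrt{nh}},&\beta_{A,\mathrm s}&:=\psi_{A,\mathrm s}^{(p+1)}/\varphi&&\text{in case }\mathsf{mc}.\end{aligned}$$
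The limits exist because, by Assumption 2(a,c), $g_A$ and $m_A$ extend to $C^{p+1}$ functions on a closed half-neighborhood on each side of $0$. Let
$$b_A:=\frac{\beta_{A,+}\omega_{p;+}^{p+1,1}-\beta_{A,-}\omega_{p;-}^{p+1,1}}{(p+1)!}.$$

**Lemma 2.** *Under the conditions of Theorem 1, the following hold in both cases.*

*(a) $\max_i|a_iA_i|\to_p0$.*

*(b) $(nh)^{-1/2}\sum_ia_iA_i\to_p\mu_{A,\dagger}$ and $\sum_ia_i^2A_iA_i'\to_p\omega_p^{0,2}\mu_{AA',\pm}/\varphi$.*

*(c) If $\mu_{A,\dagger}=0$, then $\sum_ia_iA_i=O_p(1)$. If also $\mu_A=0$ and $\mu_{A^2,\pm}>0$, then*
$$\sum_ia_iA_i-\sqrt{nh}\,h^{p+1}b_A\to_d\mathrm N\big(0,\ \omega_p^{0,2}\mu_{A^2,\pm}/\varphi\big).$$

We use Lyapunov's theorem in the following form (Billingsley, 1995, Theorem 27.3). If $\xi_1,\dots,\xi_n$ are independent for each $n$, $\mathrm{Var}[\sum_i\xi_i]\to\tau^2>0$ and $\sum_i\mathrm E[\xi_i^4]\to0$, then $\sum_i(\xi_i-\mathrm E[\xi_i])\to_d\mathrm N(0,\tau^2)$.

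*Proof.* The bandwidth conditions give $h\to0$ and $\sqrt{nh}\,h^{p+1}=O(1)$. Let $L$ be a bounded function vanishing outside $[-1,1]$. A change of variables gives
$$\mathrm E[L(X/h)V]=h\int L(t)m_V(ht)\,\mathrm dt.\tag{8}$$
If $g_{V^2}$ is bounded near $0$, then (8) for $(L^2,V^2)$ and Chebyshev's inequality yield
$$\frac1{nh}\sum_iL(X_i/h)V_i=\int L(t)m_V(ht)\,\mathrm dt+O_p\big((nh)^{-1/2}\big).\tag{9}$$
When $g_V$ has one-sided limits at $0$, the integral tends to $\varphi\big(\mu_{V,+}\int_0^1L+\mu_{V,-}\int_{-1}^0L\big)$.

Taking $V=1$ shows that $\widehat\Pi\to_p\varphi\Pi$. Thus in both cases
$$a_i=\frac{c_n^\top G(X_i/h)}{\sqrt{nh}},\qquad c_n\to_pc:=\frac{\Pi^{-1}\iota}{\varphi},\qquad c^\top G=\frac{\mathcal K}{\varphi}.\tag{10}$$
Here $c_n=\widehat\Pi^{-1}\iota$ in case $\mathsf{eb}$, and $c_n=c$ in case $\mathsf{mc}$.

(a) By (10), (8) and Markov's inequality,
$$\max_i|a_iA_i|^4\le\frac{\|c_n\|^4}{(nh)^2}\sum_i\|G(X_i/h)\|^4A_i^4=O_p\big((nh)^{-1}\big).$$

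(b) Factor $c_n$ out of the sums, and apply (9) entrywise to $(G,A)$ and $(GG^\top,AA')$. The limits take the stated form because $\mathcal K$ is odd and, by (2), $\int_0^1\mathcal K=1$.

(c) We first find a variable $A^\circ$ and a two-sided polynomial $P$ with no jump such that
$$\sum_ia_iA_i=\sum_i\xi_i+o_p(1),\qquad\xi_i:=\frac{\mathcal K(X_i/h)A_i^\circ}{\varphi\sqrt{nh}},\tag{11}$$
and, as $x\to0$ from side $\mathrm s$,
$$m_{A^\circ}(x)=P(x)+\frac{\varphi\beta_{A,\mathrm s}}{(p+1)!}\,x^{p+1}+o(|x|^{p+1}).\tag{12}$$

In case $\mathsf{mc}$, take $A^\circ:=A$. Then (11) is exact, and (12) is Taylor's formula for $m_A$ on each side. The jump of $P$ is $\varphi\mu_{A,\dagger}=0$.

In case $\mathsf{eb}$, take $A^\circ:=A-T(X)$, where $T$ is the degree-$p$ Taylor polynomial of $g_A$ on each side of $0$. Then $m_{A^\circ}=(g_A-T)f_X$ satisfies (12) with $P=0$. Since $T$ has no jump, (2) gives $\sum_ia_iA_i=\sum_ia_iA_i^\circ$. By (10), (9) and (12), the error in (11) is
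$$(c_n-c)^\top\frac1{\sqrt{nh}}\sum_iG(X_i/h)A_i^\circ=o_p(1)\big\{O(\sqrt{nh}\,h^{p+1})+O_p(1)\big\}=o_p(1).$$

In either case the $\xi_i$ are i.i.d., and (8) gives their moments. By (2), $P$ contributes nothing to the mean, so
$$\mathrm E\Big[\sum_i\xi_i\Big]=\frac{\sqrt{nh}}\varphi\int\mathcal K(t)m_{A^\circ}(ht)\,\mathrm dt=\sqrt{nh}\,h^{p+1}b_A+o(1)=O(1).$$
It follows that
$$\mathrm{Var}\Big[\sum_i\xi_i\Big]=\frac1{\varphi^2}\int\mathcal K^2(t)m_{(A^\circ)^2}(ht)\,\mathrm dt+O(n^{-1})\to\frac{\omega_p^{0,2}\mu_{(A^\circ)^2,\pm}}\varphi.$$
The mean and variance are bounded, which proves the first claim.

If $\mu_A=0$, then $T(0+)=T(0-)=0$, so $\mu_{(A^\circ)^2,\pm}=\mu_{A^2,\pm}$ in both cases. Also $g_{(A^\circ)^4}$ is bounded near $0$, so $\sum_i\mathrm E[\xi_i^4]=O((nh)^{-1})$. Lyapunov's theorem proves the second claim. ∎

## Appendix C  Proof of Theorem 1

Fix either case and let $u_i:=a_i\bar Z_i$. The common scale factor in $a_i$ affects neither (3) nor (4). Since $\mu_{\bar Z,\dagger}=0$ by (1), Lemma 2 gives
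$$\max_i\|u_i\|=o_p(1),\qquad U=O_p(1),\qquad S\to_p\omega_p^{0,2}\mu_{\bar Z\bar Z^\top,\pm}/\varphi.$$
The limit is positive definite because $\mathrm{Var}_{\mid0^\pm}[Z]$ is. Hence $S^{-1}=O_p(1)$ and $\max_i|\pi_i-1|=o_p(1)$. With probability approaching one, Lemma 1 applies and the weights $w_i$ exist.

Let $v_i:=a_iA_i$ with $A$ affine in $\bar B$. Lemma 2(a,b) gives $\max_i|v_i|=o_p(1)$ and $\sum_iu_iv_i=O_p(1)$, so $\max_i|\tilde v_i|=o_p(1)$ by (5). Inequality (6) now yields
$$n\sum_iw_ia_iA_i=\sum_ia_iA_i-U^\top S^{-1}\sum_ia_i^2\bar Z_iA_i+o_p(1).\tag{13}$$

We use (13) twice. For $A=D$, the middle term is $O_p(1)$. Lemma 2(b) then gives
$$(nh)^{-1/2}\,n\sum_iw_ia_iD_i\to_p\mu_{D,\dagger}>0,$$
so the estimator is defined with probability approaching one.

Next take $A=\eta:=\epsilon-\mu_\epsilon$. Then $\mu_{\eta,+}=\mu_{\eta,-}=0$, and $\mu_{Z\eta,\pm}=\mathrm{Cov}_{\mid0^\pm}[Z,\epsilon]=0$ by the definition of $\gamma_M$. By Lemma 2(b), the middle term of (13) is $o_p(1)$.

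The difference $M-\eta$ is linear in $\bar Z$, so the constraint in (3) gives $\sum_iw_ia_iM_i=\sum_iw_ia_i\eta_i$. Therefore
$$\sqrt{nh}\,\big(\widehat\vartheta_p^{\,\mathsf j}-\vartheta\big)=\frac{n\sum_iw_ia_i\eta_i}{(nh)^{-1/2}\,n\sum_iw_ia_iD_i}=\frac{\sum_ia_i\eta_i}{\mu_{D,\dagger}}+o_p(1),$$
where the last step uses $\sum_ia_i\eta_i=O_p(1)$. Since $\mu_{\eta^2,\pm}=\sigma^2>0$, Lemma 2(c) gives
$$\sqrt{nh}\,\Big(\widehat\vartheta_p^{\,\mathsf j}-\vartheta-\frac{b_\eta}{\mu_{D,\dagger}}h^{p+1}\Big)\to_d\mathrm N(0,\mathscr V_p).$$
Finally, $g_\eta=g_\epsilon-\mu_\epsilon$ and $m_\eta=m_\epsilon-\mu_\epsilon f_X$. Thus $b_\eta/\mu_{D,\dagger}$ equals $\mathscr B_p^{\mathsf{eb}}$ in case $\mathsf{eb}$ and $\mathscr B_p^{\mathsf{mc}}$ in case $\mathsf{mc}$. ∎
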